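# Gradient Boosting on a Stream Is No Faster than Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

With a weak class of edge $\gamma$, batch gradient boosting shrinks the square loss by a factor $(1-\gamma)^N$ using $N$ weak learners. Streaming Gradient Boosting has a similar guarantee, provided that every online learner keeps an edge on the targets it receives. We ask what can be guaranteed on an i.i.d. stream when the class has an edge and the learners merely have no regret. The optimal factor is exactly $(1-\gamma)/(1+(N-1)\gamma)$. The lower bound covers nonlinear boosters with arbitrary targets. Up to a factor of two, it holds for all $N$ on one noiseless linear problem with seven features. For Lipschitz losses on noiseless streams, the optimal factor is the square root of this one. Finally, for classes with finite-dimensional span, we show that replaying a few stored inputs with random labels restores the exponential rate.

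## 1 INTRODUCTION

Gradient boosting (Friedman, 2001) fits each weak hypothesis to the gradient left by its predecessors. If the weak class can always explain a fraction $\gamma$ of that gradient, the excess loss decays exponentially in the number of hypotheses for smooth, strongly convex losses (Grubb and Bagnell, 2011).

Hu et al. (2017) carried this guarantee over to data streams. Their Streaming Gradient Boosting (SGB) trains $N$ online square-loss learners simultaneously, and its analysis assumes that each has an *online* edge. They support the assumption by proving it for a no-regret learner whose targets are a fixed function of i.i.d. inputs. However, only the first learner is in that position. The targets of the others depend on the current choices of earlier learners, and having no regret does not force those choices to settle.

In this work we ask how much of a batch edge survives streaming. The answer is governed by

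$$\varepsilon_N=\frac{1-\gamma}{1+(N-1)\gamma}=\frac{\sigma^2}{N+\sigma^2},\qquad\text{where }\ \sigma^2=\frac{1-\gamma}{\gamma}.$$

This is the error of the best linear estimate of a unit-variance signal from $N$ independent measurements, each explaining a fraction $\gamma$ of its variance. We prove that $\varepsilon_N$ is the exact minimax error of streaming boosting under square loss, for every $N$ and $\gamma$. In the worst case, boosting on a stream therefore gains no more than averaging does. For $\gamma=1/2$ there is a problem that batch boosting solves exactly in two steps, while every streaming booster keeps error at least $1/(2N+2)$.

The order $\varepsilon_N$ persists when labels are binary and the class has an edge on every function of the input. For non-smooth losses the rate is $\sqrt{\varepsilon_N}$, compared with $O(\ln N/N)$ under an online edge. The obstruction is a symmetry among equally good hypotheses, which no target computed from labels and predictions can break. Stored inputs can break it, and this leads to an algorithm with the batch rate.

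## 2 RELATED WORK

In classification, online boosting (Chen et al., 2012) needs no more learners than batch boosting. Beygelzimer et al. (2015a) derive an online edge from a rich class and a no-regret learner, and obtain exponentially small error. We show that the corresponding derivation is impossible for regression with a batch edge.

The closest result is due to Beygelzimer et al. (2015b), who prove that average regret $\Theta(1/N)$ is optimal against the convex hull of a class, given learners for linear losses. Their hard class has $4000N$ members, and no $N$ of them determine the label accurately, so it obstructs batch boosting too. Our class is fixed, our target is a sum of two hypotheses, and our constant is exact. To our knowledge this is the first exponential separation between the numbers of learners needed by batch and streaming boosting. From both papers we borrow the idea of making each learner a noisy channel for the label. Here the channel must also have no regret against a class with an edge, whatever targets the booster sends.

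A single learner suffices when its linear-loss guarantee holds on every realized sequence, including feedback computed from its current prediction (Beygelzimer et al., 2015b; Noarov and Roth, 2026). A learner that samples from a non-convex class generally lacks this property (Hazan, Section 12.2.2). SGB does not use it, and we do not assume it.

Our upper bound adapts relaxed greedy approximation (Jones, 1992; Barron, 1993; Lee et al., 1996; Zhang, 2003). Its recursion is of a classical type, and the new point is that it cannot be improved on a stream. The lower bound uses the van Trees argument (Gill and Levit, 1995) and the folklore device of following a prescribed strategy until its regret grows large. Breaking ties by a random linear perturbation is also classical (Mulmuley et al., 1987). We apply it inside a black-box learner.

## 3 PRELIMINARIES

The pairs $(x_t,\ell_t)$ are i.i.d., and each loss $\ell_t:\mathbb R^m\to\mathbb R$ is convex, with $\ell_t(0)$ integrable. We write $|\cdot|$ for the Euclidean norm, $\langle f,g\rangle=\mathbb E[f(x)\cdot g(x)]$, and $\|f\|^2=\langle f,f\rangle$.

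The weak class $\mathcal H\neq\{0\}$ is closed under real scaling and satisfies $\sup_x|h(x)|\le K\|h\|$. Let $\mathcal H_b=\{h\in\mathcal H:\|h\|\le b\}$, and let $V$ be the closed span of $\mathcal H$. The risk $L(f)=\mathbb E\,\ell(f(x))$ is minimized over $V$ at $f^*$, and $\|f^*\|\le F$.

### 3.1 Online Boosting Setup

A *weak learner* is started with a horizon $T$, a radius $b$ and a target bound $B$. In round $t$ it picks $h_t\in\mathcal H_b$, possibly at random. It then receives an input $x_t$ and a target $g_t$ with $|g_t|\le B$. It has regret $R=R(T;b,B)$ if

$$\mathbb E\Big[\sum_{t=1}^T|g_t-h_t(x_t)|^2-\inf_{h\in\mathcal H_b}\sum_{t=1}^T|g_t-h(x_t)|^2\Big]\le R$$

for every *admissible* sequence. This means that $(x_t,g_t)$ may be chosen adaptively, but without seeing the learner's round-$t$ coins. The learner is *no-regret* if $R=o(T)$ for fixed $b$ and $B$.

A *streaming booster* runs $N$ independent copies of a weak learner, with parameters of its choice. In each round it forwards $x_t$ to the copies, observes their predictions, and outputs $y_t$. It then observes $\ell_t$ and sends each copy a target. Outputs and targets may be arbitrary randomized functions of the predictions and losses seen so far. Like SGB, the booster does not inspect $x_t$ itself; Appendix D.4 removes this restriction. Its performance is measured by

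$$\mathrm{Reg}_T=\frac1T\sum_{t=1}^T\mathbb E\big[\ell_t(y_t)-\ell_t(f^*(x_t))\big].$$

## 4 WEAK ONLINE LEARNING

The online edge of Hu et al. requires $\sum_t|g_t-h_t(x_t)|^2\le(1-\gamma)\sum_t|g_t|^2+o(T)$ on the targets that a learner actually receives. We place the assumption on the class, as in batch boosting.

**Definition 4.1 (Batch Edge).** The class $\mathcal H$ has batch edge $\gamma\in(0,1)$ if $\inf_{h\in\mathcal H}\|g-h\|^2\le(1-\gamma)\|g\|^2$ for all $g\in V$.

A no-regret learner inherits the following guarantee from such a class.

**Lemma 4.2.** *Let $\mathcal H$ have batch edge $\gamma$, and let $f\in V$ with $\|f\|\le\sqrt\gamma\,b$. On every admissible sequence whose inputs come from the stream,*

$$\frac1T\sum_t\mathbb E|g_t-h_t(x_t)|^2\le\frac1T\sum_t\mathbb E|g_t-f(x_t)|^2+\sigma^2\|f\|^2+\frac RT .$$

Thus the learner does as well as $f$ corrupted by noise of variance $\sigma^2\|f\|^2$. The proof is in Appendix A.

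### 4.1 Why Is the Online Edge Not Inherited?

Let $x$ be uniform on $\{\pm1\}^2$, let the label be $z=x_{[1]}+x_{[2]}$, and let $\mathcal H$ consist of the multiples of single coordinates. Run SGB with step $\eta$ on the loss $\frac12(y-z)^2$. The first learner has two best hypotheses and may toss a coin between them in every round. Later learners cannot see the coin, so the mean squared error is at least $\eta^2/2$ for every $N$.

A better booster would defeat this example. To defeat all boosters, we make the tie continuous. Let $V$ be a finite-dimensional space of bounded functions on which $\|\cdot\|$ is a norm, and put $z=f^*(x)$. Suppose that $V=U\oplus U^\perp$, where $U$ consists of functions of $z$, $U^\perp\ne\{0\}$, and $\mathbb E[w(x)\mid z]=0$ for all $w\in U^\perp$. Define

$$\mathcal H=\{\phi+w:\ \phi\in U,\ w\in U^\perp,\ \|w\|\ge\sigma\|\phi\|\}.\tag{1}$$

**Proposition 4.3.** *Let $T\ge2$, and let $\nu_1,\dots,\nu_T$ be distributions on the unit sphere of $U^\perp$ that are invariant under $v\mapsto-v$.*

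*(a) The class (1) has batch edge $\gamma$.*

*(b) It has a learner with regret at most $Cb(b+B)\sqrt{T\ln T}$, where $C$ depends only on $V$ and $\gamma$. Until this learner raises an alarm, it plays*

$$h_t=\phi_t+\sigma\|\phi_t\|\,v_t,\tag{2}$$

*where $\phi_t\in U$ is determined by the past and $v_t\sim\nu_t$ is drawn afresh.*

*(c) Suppose that $\ell_t$ is determined by $z_t$, and that the $\nu_t$ are drawn i.i.d. in advance (or are constant) and shared by the $N$ copies. Suppose also that the law of $(v_t^1(x),\dots,v_t^N(x))$, averaged over $\nu_t$, does not depend on $x$. Then under any streaming booster, the probability that some copy raises an alarm is at most $N/T$.*

The noise values in (c) reveal nothing about $x_t$. Every target the booster can compute is therefore uncorrelated with $U^\perp$, and all directions $v$ remain equally good. The alarm serves only to protect the learner on other sequences. The proof is in Appendix B.

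## 5 ALGORITHM AND LOWER BOUNDS

### 5.1 Smooth Loss Functions

Assume that each $\ell_t$ is $\lambda$-strongly convex and $\beta$-smooth, with $|\nabla\ell_t(0)|\le G$. Set

$$\kappa=\frac\beta\lambda,\qquad c=\frac{2\kappa}{\kappa+1},\qquad n_0=\max\Big\{\frac{c^2}\gamma,\ c\kappa\Big\}-1,\qquad \eta_i=\frac c{i+n_0}.$$

Since the noise of an early learner cannot be cancelled, Algorithm 1 gradually reduces that learner's weight.

> **Algorithm 1: Relaxed SGB**
>
> Start $N$ learners with $b=F/\sqrt\gamma$ and $B=Kb+(Kb+G/\beta)/\eta_N$. In round $t$:
> 1. Set $y_t^0=0$ and $y_t^i=(1-\eta_i)y_t^{i-1}+\eta_ih_t^i(x_t)$ for $i=1,\dots,N$.
> 2. Predict $y_t=y_t^N$ and observe $\ell_t$.
> 3. Send learner $i$ the target $g_t^i=y_t^{i-1}-\nabla\ell_t(y_t^{i-1})/(\beta\eta_i)$.

**Theorem 5.1.** *If $\mathcal H$ has batch edge $\gamma$ and the learners have regret $R$, Algorithm 1 satisfies*

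$$\mathrm{Reg}_T\le\frac\beta2\cdot\frac{n_0}{N+n_0}\Big(F^2+\frac R{\sigma^2T}\Big).$$

*For the square loss $|y-z_t|^2$, with or without label noise, the bound equals $\varepsilon_N\big(F^2+R/(\sigma^2T)\big)$.*

The proof is in Appendix C. Our main result is the matching lower bound. For integers $d\ge6$, let $J_d=1+\frac6{d(d-5)}$.

**Theorem 5.2.** *For every $\gamma\in(0,1)$ and $d\ge6$ there are*

- *a class $\mathcal H$ of linear functions of $d+1$ bounded features, with batch edge $\gamma$,*
- *a noiseless square-loss stream whose target $f^*$ has unit norm and is a sum of two hypotheses, and*
- *a no-regret learner for $\mathcal H$,*

*such that for every $N$, every streaming booster, every $T\geq 2$ and every round $t\le T$,*

$$\mathbb E\,(y_t-f^*(x_t))^2\ \ge\ \frac{\varepsilon_N}{J_d}-\frac{4dN}T .$$

*This remains true if the booster may send importance weights or linear losses to the learners.*

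Letting $T\to\infty$ and then $d\to\infty$ gives the exact rate.

**Corollary 5.3.** *Consider the square loss, classes with batch edge $\gamma$, and no-regret learners. The least $e$ for which a streaming booster that knows $\gamma,K,F,G$ can always guarantee $\limsup_T\mathrm{Reg}_T\le eF^2$ is $e=\varepsilon_N$.*

For scalar outputs the hard class is $\{az+u\cdot\xi:\ |u|\ge\sigma|a|\}$, where $z$ is the label and $\xi\in\mathbb R^d$ holds irrelevant features. When $\gamma=1/2$, the best fit to $z$ is $\frac12(z+u\cdot\xi)$ for any unit vector $u$. The residual $\frac12(z-u\cdot\xi)$ lies in the class, so batch boosting finishes in two steps. On a stream, the first learner redraws $u$ in every round, and the second cannot know which residual to fit. Appendix D bounds the Fisher information that the $N$ predictions carry about $z$.

One might hope that a richer span would help, since a nonlinear booster could then ask different learners for different parts of a code for the label. The order of the rate does not change.

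**Theorem 5.4.** *For every $\gamma$ and $N$ there are a finite input space, a label function $f^*$ with values $\pm1$, and a class with batch edge $\gamma$ whose span contains all real functions of the input, with the following property. For every streaming booster there is a no-regret learner such that, under square loss, $\mathrm{Reg}_T\ge\varepsilon_N/7-4N/T$.*

Here the copies concentrate their noise on a common, moving part of the input space, whose measure is of order $\varepsilon_N$. Unlike Theorem 5.2, this theorem concerns unweighted targets only.

**Remark.** These results do not contradict the theorems of Hu et al., which assume an online edge. They show that no online edge, uniform over the ensemble, follows from a batch edge and no regret. Theorem 5.2 holds in each round, so it covers the final ensemble used in their experiments. It does not cover their time-averaged predictor, which combines $TN$ hypotheses.

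### 5.2 Non-smooth Loss Functions

Call a stream *noiseless* if $z_t=f^*(x_t)$ has a known bound and is the unique minimizer of $\ell_t$. The booster can then recover $z_t$ from $\ell_t$ and run Algorithm 1 on $|y-z_t|^2$.

**Theorem 5.5.** *On noiseless streams with $M$-Lipschitz losses, batch edge $\gamma$ and no-regret learners, this procedure achieves*

$$\limsup_T\mathrm{Reg}_T\le MF\sqrt{\varepsilon_N}.$$

*No streaming booster can guarantee less than $\max\{\frac14,\,1-\frac1m\}\,MF\sqrt{\varepsilon_N}$ in output dimension $m$. Hence $MF\sqrt{\varepsilon_N}$ is the exact dimension-free rate.*

The hard loss is $M|y-z_t|$. Adding $\frac\lambda2|y-z_t|^2$ only increases the regret, so strong convexity does not remove the $N^{-1/2}$ lower bound. The proof is in Appendix D.2.

## 6 RECOVERING THE BATCH RATE

We now let the booster show old inputs to the learners again. The losses are as in Section 5.1.

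Let $V$ be finite-dimensional. After discarding a null set of inputs, we may assume that $\|f\|=0$ only if $f$ vanishes everywhere. Fix *anchors* $\tilde x_1,\dots,\tilde x_k$ such that no nonzero $f\in V$ vanishes on all of them. Almost surely, at most $\dim V$ inputs from a finite prefix of the stream have this property.

> **Algorithm 2: SGB with random-label replay**
>
> Given $\delta\in(0,\beta F^2]$, start $N$ learners with $b=2F$ and $B=G/\beta+NKb$. Set $\pi=\delta/(4\beta NB^2)$. Draw labels $\theta_{ij}$ for $i\le N$ and $j\le k$ once, independently and uniformly from the ball of radius $B$. In round $t$, after the learners pick their hypotheses:
> 1. With probability $\pi$, choose $j$ uniformly and give each learner $i$ the pair $(\tilde x_j,\theta_{ij})$.
> 2. Otherwise take a fresh $(x_t,\ell_t)$, set $y_t^i=\sum_{l\le i}h_t^l(x_t)$, predict $y_t^N$, and send learner $i$ the target $-\nabla\ell_t(y_t^{i-1})/\beta$.

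**Theorem 6.1.** *If $\mathcal H$ has batch edge $\gamma$ and the learners are no-regret, the ensembles $f_t=\sum_ih_t^i$ of Algorithm 2 satisfy*

$$\limsup_{T\to\infty}\frac1T\sum_t\mathbb E\big[L(f_t)-L(f^*)\big]\le\Big(1-\frac\gamma\kappa\Big)^N\big(L(0)-L(f^*)\big)+\delta .$$

The average on the left is the expected regret per fresh example. For square loss the factor is the batch factor $(1-\gamma)^N$, although the replayed labels say nothing about $f^*$. They give each learner's objective a unique minimizer, and having no regret then forces the learners to settle one after another.

The proof, in Appendix E, also shows that replay is unnecessary when every stage of batch boosting already has a unique best hypothesis in the closure of the class. In finite dimension, ties are thus the only asymptotic obstruction.

## 7 CONCLUSION

A batch edge and no-regret learning give streaming boosting the exact rate $\varepsilon_N$ for square loss, and $\sqrt{\varepsilon_N}$ for Lipschitz losses on noiseless streams. Exponential convergence needs a further ingredient that makes the learners settle, and random-label replay supplies one. Two questions remain open: the exact constant for noisy streams with $\kappa>1$, and the horizon that Algorithm 2 needs.

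## References

- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. Beygelzimer, S. Kale, H. Luo. Optimal and adaptive algorithms for online boosting. *ICML*, 2015a.
- A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. *NIPS*, 2015b.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.
- S.-T. Chen, H.-T. Lin, C.-J. Lu. An online boosting algorithm with theoretical justifications. *ICML*, 2012.
- J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 2001.
- R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Grubb, J. A. Bagnell. Generalized boosting algorithms for convex optimization. *ICML*, 2011.
- E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207.
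- H. Hu, W. Sun, A. Venkatraman, M. Hebert, J. A. Bagnell. Gradient boosting on stochastic data streams. *AISTATS*, 2017.
- L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.
- W. S. Lee, P. L. Bartlett, R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*, 1996.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- G. Noarov, A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
- T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inf. Theory*, 2003.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

---

# Supplementary Material

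## A Proof of Lemma 4.2

The functional $\Lambda(h)=\frac1T\sum_t\mathbb E[g_t\cdot h(x_t)]$ is linear and bounded on $V$, so $\Lambda=\langle\bar g,\cdot\rangle$ for some $\bar g\in V$. Since $\mathcal H$ is closed under scaling, Definition 4.1 gives

$$\sup\{\langle\bar g,h\rangle:h\in\mathcal H,\ \|h\|=1\}\ge\sqrt\gamma\,\|\bar g\|.$$

The supremum of $\Lambda(h)$ over hypotheses of norm $\|f\|/\sqrt\gamma$ is therefore at least $\|f\|\|\bar g\|\ge\Lambda(f)$. Each such $h$ lies in $\mathcal H_b$ and satisfies

$$\frac1T\sum_t\mathbb E\big[|g_t-h(x_t)|^2-|g_t-f(x_t)|^2\big]=\sigma^2\|f\|^2-2\big(\Lambda(h)-\Lambda(f)\big).$$

Take the infimum over these $h$ and apply the regret bound. ∎

## B Proof of Proposition 4.3

**(a)** Let $g=\phi+w\notin\mathcal H$, so that $\|w\|<\sigma\|\phi\|$. Choose a unit vector $v\in U^\perp$ with $w=\|w\|v$. The angle between $g$ and the hypothesis $\phi+\sigma\|\phi\|v$ is at most $\arctan\sigma$, and $\cos^2(\arctan\sigma)=\gamma$. Projecting $g$ onto the line through this hypothesis gives the claim.

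**(b)** All implicit constants below depend only on $V$ and $\gamma$. Put $A=b(b+B)$ and $c_t(y)=|y|^2-2g_t\cdot y$, which is the learner's loss up to a constant. On $\{\|h\|\le b\}$, the map $h\mapsto c_t(h(x_t))$ is $O(A)$-bounded and $O(b+B)$-Lipschitz.

The learner chooses $\phi_t$ by projected online gradient descent on $\{\phi\in U:\|\phi\|\le\sqrt\gamma\,b\}$, using the convex losses

$$s_t(\phi)=c_t(\phi(x_t))+\sigma^2\|\phi\|^2 .$$

Its regret for these losses is $O(A\sqrt T)$ on every prefix of every sequence (Zinkevich, 2003). The hypothesis (2) lies in $\mathcal H_b$.

After round $t$ the learner averages its loss over $v$, holding $x_t$ and $g_t$ fixed. By the symmetry of $\nu_t$, this average is

$$\bar c_t=c_t(\phi_t(x_t))+\sigma^2\|\phi_t\|^2\int|v(x_t)|^2\,d\nu_t(v).$$

It raises the alarm at the first time $\tau$ when

$$Q_\tau:=\sum_{t\le\tau}\bar c_t-\inf_{h\in\mathcal H_b}\sum_{t\le\tau}c_t(h(x_t))>C_1A\sqrt{T\ln T},$$

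where $C_1$ is fixed in part (c). If there is no alarm, set $\tau=T$.

After an alarm the learner runs Hedge on a $(b/T)$-net of $\mathcal H_b$ with at most $(3T)^{\dim V}$ points. With $n$ experts and losses in an interval of length $\Gamma$, Hedge has expected regret at most $\Gamma\sqrt{(T/2)\ln n}$ over at most $T$ rounds (Cesa-Bianchi and Lugosi, 2006). This phase therefore contributes regret $O(A\sqrt{T\ln T})$.

On an admissible sequence, $v_t$ is independent of $(x_t,g_t)$ given the past, and the event $\{t\le\tau\}$ is determined by the past. Hence $\mathbb E\sum_{t\le\tau}c_t(h_t(x_t))=\mathbb E\sum_{t\le\tau}\bar c_t$. The first phase thus contributes $\mathbb EQ_\tau\le C_1A\sqrt{T\ln T}+O(A)$. The total regret is at most the sum of the two contributions.

**(c)** Consider the run with all alarms disabled, which agrees with the true run until the first alarm. Let $\mathcal F_{t-1}$ contain the booster's coins and everything in rounds before $t$.

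Each target $g_t$ is a function of $\mathcal F_{t-1}$, $z_t$ and the noise values $(v_t^i(x_t))_i$. By assumption, the noise values are independent of $(\mathcal F_{t-1},x_t)$. Conditionally on $\mathcal F_{t-1}$, $z_t$ and the noise values, $x_t$ therefore has its conditional law given $z_t$. In particular,

$$\mathbb E[g_t\cdot w(x_t)\mid\mathcal F_{t-1}]=0\qquad\text{for all }w\in U^\perp.\tag{3}$$

Fix a copy, and let $h=\phi+w\in\mathcal H_b$. Then $\|\phi\|\le\sqrt\gamma\,b$ and $\sigma^2\|\phi\|^2\le\|w\|^2$. Expanding $c_t(h(x_t))$ gives

$$\begin{aligned}\bar c_t-c_t(h(x_t))\le{}&\big[s_t(\phi_t)-s_t(\phi)\big]+\sigma^2\|\phi_t\|^2\Big[\int|v(x_t)|^2d\nu_t-1\Big]\\&+\Big[\|w\|^2-|w(x_t)|^2+2\big(g_t-\phi(x_t)\big)\cdot w(x_t)\Big].\end{aligned}\tag{4}$$

The first term has prefix sums at most $O(A\sqrt T)$. The second is a martingale difference of size $O(b^2)$, because $\|v\|=1$ and $x_t$ is independent of $(\mathcal F_{t-1},\nu_t)$.

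By (3), the third term is a martingale difference for every fixed $h\in V$. It is a polynomial in the coordinates of $h$ in an orthonormal basis, with only linear and quadratic terms. Each coefficient is therefore a martingale difference, of size $O(B)$ for the linear terms and $O(1)$ for the quadratic terms.

Apply the maximal Azuma–Hoeffding inequality to these finitely many martingales. With probability at least $1-1/T$, all prefix sums of (4) are at most $C_1A\sqrt{T\ln T}$, simultaneously for all $h\in\mathcal H_b$, for a suitable constant $C_1$. A union bound over the copies completes the proof. ∎

## C Proof of Theorem 5.1

We have $\eta_i\le1/\kappa\le1$, so $|y_t^i|\le Kb$ and $|g_t^i|\le B$. The targets of learner $i$ are admissible, since they involve only the current coins of earlier learners.

Write $y_t^i=f_t^i(x_t)$, where $f_t^i\in V$ is independent of $(x_t,\ell_t)$. Define

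$$e_i=\frac2{\beta T}\sum_t\mathbb E[L(f_t^i)-L(f^*)],\qquad D_i=\frac1T\sum_t\mathbb E\|f_t^i-f^*\|^2,\qquad S=F^2+\frac R{\sigma^2T}.$$

Smoothness and the optimality of $f^*$ in $V$ give $e_i\le D_i$. In particular, $e_0\le S$.

Fix $i$, and abbreviate $\eta=\eta_i$ and $y=y_t^{i-1}$. By smoothness, $\ell_t(y_t^i)\le P_t(h_t^i(x_t))$, where

$$P_t(u)=\ell_t(y)+\eta\nabla\ell_t(y)\cdot(u-y)+\tfrac{\beta\eta^2}2|u-y|^2 .$$

Up to a term free of $u$, this equals $\frac{\beta\eta^2}2|u-g_t^i|^2$. By Lemma 4.2, we may replace $h_t^i(x_t)$ by $f^*(x_t)$ in the expected time average of $P_t$, at a cost of at most $\frac{\beta\eta^2}2\sigma^2S$. Strong convexity gives

$$P_t(u)\le(1-\eta)\ell_t(y)+\eta\ell_t(u)-\tfrac{\beta\eta}2\big(\tfrac1\kappa-\eta\big)|u-y|^2 .$$

Combining these facts with $D_{i-1}\ge e_{i-1}$,

$$e_i\le(1-\eta)e_{i-1}-\eta\big(\tfrac1\kappa-\eta\big)D_{i-1}+\eta^2\sigma^2S\le\big(1-(1+\tfrac1\kappa)\eta+\eta^2\big)e_{i-1}+\eta^2\sigma^2S .$$

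Put $n=i+n_0$. Since $(1+1/\kappa)c=2$, this reads

$$n^2e_i\le\big((n-1)^2+c^2-1\big)e_{i-1}+c^2\sigma^2S .$$

Suppose inductively that $e_{i-1}\le n_0S/(n-1)$, which is at most $S$. As $c\ge1$ and $1+\sigma^2=1/\gamma$,

$$n^2e_i\le(n-1)n_0S+(c^2/\gamma-1)S\le n\,n_0S .$$

Hence $e_N\le n_0S/(N+n_0)$, and $\mathrm{Reg}_T=\beta e_N/2$. For square loss, $\beta=2$, $c=\kappa=1$ and $n_0=\sigma^2$. ∎

## D Proofs of the Lower Bounds

### D.1 An estimation lemma

Let $p_d(s)\propto(1-s^2/d)_+^{(d-3)/2}$ be the density of one coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. It has mean zero and variance one, and it is $C^1$ for $d\ge6$. The variable $Y=s^2/d$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, so the Fisher information of $p_d$ is

$$\int\frac{(p_d')^2}{p_d}=\frac{(d-3)^2}d\,\mathbb E\frac Y{(1-Y)^2}=\frac{(d-3)^2}d\cdot\frac{d-2}{(d-3)(d-5)}=J_d .$$

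**Lemma D.1.** *Let all coordinates of $z,W^1,\dots,W^N\in\mathbb R^m$ be i.i.d. with density $p_d$. Every bounded function $\hat z$ of the observations $u^i=z+\sigma W^i$ satisfies*

$$\mathbb E|z-\hat z|^2\ge\frac{m\varepsilon_N}{J_d},\qquad \mathbb E|z-\hat z|\ge\max\Big\{\frac14,1-\frac1m\Big\}\sqrt{\frac{m\varepsilon_N}{J_d}} .$$

*Proof.* The joint density $\rho(z,u)$ is $C^1$ and compactly supported. The score $\zeta=\nabla_z\ln\rho$ is a sum of $N+1$ independent centered vectors, so

$$\mathbb E|\zeta|^2=mJ_d(1+N/\sigma^2)=mJ_d/\varepsilon_N.$$

Let $e=z-\hat z$. For a $C^1$ vector field $\psi$, integration by parts in $z$ and Cauchy–Schwarz give

$$\mathbb E\,\mathrm{div}\,\psi(e)=-\mathbb E[\psi(e)\cdot\zeta]\le\sqrt{\mathbb E|\psi(e)|^2}\,\sqrt{mJ_d/\varepsilon_N}.$$

The choice $\psi(e)=e$ proves the first claim.

For the second, take $\psi(e)=e/(|e|+r)$ with $r>0$. Then $|\psi|\le1$, and its divergence $\frac{m-1}{|e|+r}+\frac r{(|e|+r)^2}$ is convex in $|e|$. With $\mu=\mathbb E|e|>0$, Jensen's inequality gives

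$$\frac{m-1}{\mu+r}+\frac r{(\mu+r)^2}\le\sqrt{mJ_d/\varepsilon_N}.$$

Let $r\to0$ if $m\ge2$, and take $r=\mu$ if $m=1$. ∎

### D.2 Proof of Theorems 5.2 and 5.5

Let $x=(z,\xi_1,\dots,\xi_m)$ have independent components. The coordinates of $z\in\mathbb R^m$ are i.i.d. with density $p_d$, and each $\xi_k$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Put $f^*(x)=z$, so that $F=\sqrt m$. Use the class (1) with

$$U=\{x\mapsto az:\ a\in\mathbb R\},\qquad U^\perp=\{x\mapsto(u_k\cdot\xi_k)_{k\le m}:\ u_k\in\mathbb R^d\}.$$

For any unit $v\in U^\perp$, the target is the sum of the two hypotheses $\frac12(f^*\pm\sigma Fv)$.

Let every $\nu_t$ draw $u_1,\dots,u_m$ independently and uniformly from the sphere of radius $1/\sqrt m$. For each fixed $x$, the vector $\sqrt m\,v(x)$ has i.i.d. coordinates with density $p_d$. Proposition 4.3 therefore applies.

Disable the alarms and condition on $\mathcal F_{t-1}$. Write $\phi_t^i=a_if^*$. By (2) and the symmetry of $p_d$, copy $i$ predicts $a_i(z_t+\sigma W^i)$, with $z_t,W^1,\dots,W^N$ as in Lemma D.1.

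Projecting $y_t$ onto $[-\sqrt d,\sqrt d]^m$ can only reduce its distance to $z_t$, and Lemma D.1 applies to the projected prediction. The projected error is at most $2\sqrt{dm}$, and the true run differs from this one with probability at most $N/T$. In the true run, therefore,

$$\mathbb E|y_t-z_t|^2\ge F^2\Big(\frac{\varepsilon_N}{J_d}-\frac{4dN}T\Big),\qquad \mathbb E|y_t-z_t|\ge F\Big(\max\Big\{\frac14,1-\frac1m\Big\}\sqrt{\frac{\varepsilon_N}{J_d}}-\frac{2\sqrt d\,N}T\Big).$$

The first inequality with $m=1$ is Theorem 5.2. The second, with $\ell_t(y)=M|y-z_t|$, gives the lower bound of Theorem 5.5 as $T\to\infty$ and then $d\to\infty$. The upper bound of Theorem 5.5 follows from Theorem 5.1, because

$$\mathrm{Reg}_T\le M\Big(\frac1T\sum_t\mathbb E|y_t-z_t|^2\Big)^{1/2}.$$

It remains to treat weights and linear losses. Both have the form $c_t(y)=\mu_t|y|^2-2g_t\cdot y$, where the booster chooses $\mu_t\in[0,1]$. In Appendix B, multiply all quadratic terms by $\mu_t$, including those of $s_t$ and $\bar c_t$.

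In the present instance $\int|v(x)|^2d\nu_t=1$ for every $x$, so the second term of (4) vanishes. Also $\mathbb E[|w(x)|^2\mid z]=\|w\|^2$, so the third term has mean zero given $\mathcal F_{t-1}$, $z_t$ and the noise values, which determine $\mu_t$ and $g_t$. The rest of the proof is unchanged. ∎

### D.3 Proof of Theorem 5.4

Let $q=\lceil3N/\sigma^2\rceil$, so that $q\le3/\varepsilon_N$. Let $x=(z,j,l)$ be uniform on $\{\pm1\}\times[q]\times[7]$, with label $z$. Take $V$ to be all real functions of $x$ and $U$ to be all functions of $z$, and use the class (1).

Draw $j_1^*,\dots,j_T^*$ independently and uniformly from $[q]$. Let $\nu_t$ be the law of

$$v(z,j,l)=\sqrt q\;\mathbf 1\{j=j_t^*\}\,\omega_l,$$

where $\omega$ is uniform on $\{\omega\in\mathbb R^7:\sum_l\omega_l=0,\ \sum_l\omega_l^2=7\}$. Then $v$ is a unit vector in $U^\perp$. The sphere lies in a six-dimensional subspace and each $\omega_l$ has variance one, so $\omega_l$ has density $p_6$.

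For every fixed $x$, the $N$ noise values are all zero with probability $1-1/q$. Otherwise they equal $\sqrt q\,W^i$, with $W^i$ i.i.d. of density $p_6$. Proposition 4.3 therefore applies.

Disable the alarms. Condition on $\mathcal F_{t-1}$ and on the event that $x_t$ has $j=j_t^*$, which has probability $1/q$. The label is still uniform. Write $\phi_t^i=a_iz+a_i'$, so that $\|\phi_t^i\|\ge|a_i|$. The prediction of copy $i$ is then a fixed affine function of $\alpha_iz_t+W^i$, for some $\alpha_i$ with $\alpha_i^2\le1/(\sigma^2q)\le1/(3N)$.

Since $\int\big((\sqrt{p_6})'\big)^2=J_6/4=1/2$,

$$\int\sqrt{p_6(s-\alpha)\,p_6(s+\alpha)}\,ds=1-\frac12\int\Big(\sqrt{p_6(s-\alpha)}-\sqrt{p_6(s+\alpha)}\Big)^2ds\ge1-\alpha^2 .$$

Let $P_\pm$ be the densities of $(\alpha_iz_t+W^i)_i$ given $z_t=\pm1$. Then $\int\sqrt{P_+P_-}\ge\prod_i(1-\alpha_i^2)\ge2/3$. The least possible mean squared error for $z_t$ is the expected posterior variance. By Cauchy–Schwarz, it satisfies

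$$\int\frac{2P_+P_-}{P_++P_-}\ \ge\ \Big(\int\sqrt{P_+P_-}\Big)^2\ \ge\ \frac49 .$$

Each round thus costs at least $4/(9q)\ge\varepsilon_N/7$. After clipping predictions to $[-1,1]$, restoring the alarms changes this by at most $4N/T$.

This bound is an average over $(j_t^*)$, so for each $T$ some fixed sequence attains it. By Proposition 4.3(b), the learner built from those sequences is no-regret. ∎

### D.4 Boosters that read the inputs

Suppose that the booster may read $x_t$ but is not told $\mathcal H$. For each such booster and each $T$, the lower bounds on $\mathrm{Reg}_T$ hold on a re-encoded instance, up to an arbitrarily small relative loss.

Let $\Psi$ map the uniform law on $[0,1)$ to the input law of the hard instance. Use new inputs $(a,s)$, uniform on $[n]\times[0,1)$. The hypotheses, the label and the learner decode them as $\Psi(s+k_a\bmod1)$, for keys $k_1,\dots,k_n$. Every choice of keys preserves the edge and the regret bound.

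Draw the keys independently and uniformly from $[0,1)$. With probability at least $1-T^2/n$, no index $a$ repeats. On that event the decoded inputs are i.i.d. and independent of the visible ones, which then act only as coins for the booster. So the bounds hold on average over the keys, up to the factor $1-T^2/n$, and hence for some fixed keys. Take $n$ large. ∎

## E Proof of Theorem 6.1

Let $\mathcal C$ be the closure of $\mathcal H_b$, which is compact. Let $\nabla L$ denote the gradient of $L$ within $V$. On $V$, the risk $L$ is $\lambda$-strongly convex and $\beta$-smooth. For $f\in V$ define

$$\Phi_i(h;f)=(1-\pi)\big\|h+\nabla L(f)/\beta\big\|^2+\frac\pi k\sum_{j=1}^k|h(\tilde x_j)-\theta_{ij}|^2 .$$

**Step 1: the minimizers are unique.** Fix $f$. Minimizing $\Phi_i(\cdot;f)$ over $\mathcal C$ amounts to maximizing $\sum_j\theta_{ij}\cdot h(\tilde x_j)-\Xi(h)$, for a continuous function $\Xi$ that does not involve $\theta_i$.

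The maximum is a finite convex function of $\theta_i$, so it is differentiable almost everywhere. Every maximizer $h$ supplies the subgradient $(h(\tilde x_j))_j$. At a point of differentiability all maximizers therefore agree on the anchors, and hence coincide.

The $\theta_i$ are independent and have densities. Almost surely, then, the recursion

$$f^0=0,\qquad h^i=\operatorname*{arg\,min}_{h\in\mathcal C}\Phi_i(h;f^{i-1}),\qquad f^i=f^{i-1}+h^i$$

has a unique minimizer at every stage. Fix such a $\theta$.

**Step 2: the learners settle.** We show by induction on $i$ that $\frac1T\sum_t\mathbb E\|h_t^i-h^i\|\to0$.

Put $f_t^{i-1}=\sum_{l<i}h_t^l$. Given the past and the current hypotheses, the expected round-$t$ loss of a hypothesis $h$ for learner $i$ is $\Phi_i(h;f_t^{i-1})$, up to a term free of $h$. The targets are admissible and bounded by $B$, so

$$\frac1T\sum_t\mathbb E\big[\Phi_i(h_t^i;f_t^{i-1})-\Phi_i(h^i;f_t^{i-1})\big]\le\frac RT .$$

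Since $\nabla L$ is $\beta$-Lipschitz, replacing $f_t^{i-1}$ by $f^{i-1}$ changes each bracket by at most $4b\|f_t^{i-1}-f^{i-1}\|$. By the induction hypothesis, the expected time average of $\Phi_i(h_t^i;f^{i-1})-\Phi_i(h^i;f^{i-1})$ therefore tends to zero.

This difference is nonnegative. By compactness and uniqueness, it is bounded away from zero outside any neighborhood of $h^i$. This proves the claim. As $L$ is Lipschitz on bounded sets, it follows that $\frac1T\sum_t\mathbb EL(f_t)\to L(f^N)$.

**Step 3: the limit descends.** Let $\Delta_i=L(f^i)-L(f^*)$. We prove by induction that

$$\Delta_i\le(1-\gamma/\kappa)^i\Delta_0+i\delta/N.$$

Put $g=-\nabla L(f^{i-1})/\beta$. Smoothness and the induction hypothesis give

$$\|g\|^2\le2\Delta_{i-1}/\beta\le F^2+2\delta/\beta\le b^2.$$

Projections of $g$ onto lines in $\mathcal H$ thus lie in $\mathcal H_b$, so some $h\in\mathcal C$ has $\|g-h\|^2\le(1-\gamma)\|g\|^2$. The replay term of $\Phi_i$ lies in $[0,4\pi B^2]$. Comparing $h^i$ with $h$ gives

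$$\|g-h^i\|^2\le(1-\gamma)\|g\|^2+\frac{4\pi B^2}{1-\pi}.$$

Now use smoothness, the bound $\pi\le1/2$, and the strong convexity inequality $\|\nabla L(f^{i-1})\|^2\ge2\lambda\Delta_{i-1}$:

$$\Delta_i\le\Delta_{i-1}+\frac\beta2\big(\|g-h^i\|^2-\|g\|^2\big)\le\Big(1-\frac\gamma\kappa\Big)\Delta_{i-1}+\frac\delta N .$$

This completes the induction. Steps 2 and 3 prove the bound for almost every $\theta$, and bounded convergence gives it in expectation. If the minimizers are already unique at $\pi=0$, these two steps apply without replay. ∎
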